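\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Act}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Generalized linear models as a weak-noise limit of networks of excitable Hodgkin-Huxley and FitzHugh-Nagumo neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We derive the point-process generalized linear model (GLM), that is, the Hawkes process with exponential link, from networks of noisy Hodgkin-Huxley or FitzHugh-Nagumo neurons. The noise variance $\eps$ tends to zero, stimuli and synaptic conductances are of order $\eps$, and synapses are triggered by threshold crossings. The neurons start from their uncoupled stationary state and are observed on a bounded time interval. We assume that each neuron has a linearly stable, globally attracting rest state and a unique least-action path to threshold. We show that uniqueness holds for almost every threshold hyperplane, and we verify both assumptions for the classical FitzHugh-Nagumo neuron at all but countably many voltage thresholds above rest.

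The main theorem holds for any number of neurons and any connectivity. As long as a neuron has not fired and its rescaled input stays bounded, its firing intensity given all past spikes is asymptotically its spontaneous rate times the exponential of a linear filter of that input. The filter is the momentum along the least-action path. When the rescaled conductances and the total spontaneous rate are bounded, the spike trains approach those of the GLM in total variation. This holds up to any fixed number of spikes, and without truncation if there is a transmission delay. When the total rate diverges, fully connected networks with normalized conductances obey a closed Volterra equation. The same equation is a weak-noise limit of the mean-field equations of Baladron, Fasoli, Faugeras and Touboul, for steep transmitter release and constant maximum conductances.

\medskip\noindent
{\bf AMS subject classification:} 60F10, 60G55, 60K35, 92B20, 92C20.

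\noindent
{\bf Keywords and phrases:} Hawkes processes, generalized linear models, escape noise, mean-field limits, large deviations, Palm measures, Hodgkin-Huxley neurons, FitzHugh-Nagumo neurons.

\section{Introduction}

The activity of a neuronal assembly is described in two very different ways. Biophysical models follow the membrane potential and the ion channels of each cell, and put the noise in the currents. Statistical models keep only the spike times, and let each cell fire at random with an intensity determined by its input. In the standard statistical model, the GLM, the logarithm of this intensity is a linear filter of the stimulus and of past spikes \cite{truccolo,pillow}. The GLM has an explicit likelihood and is routinely fitted to recordings. Its form, however, is a postulate. The biophysical equations do not make it apparent why a strongly nonlinear cell should filter its inputs linearly, why the link should be exponential, or what the filters measure.

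\medskip

The mathematical literature is divided in the same way. Baladron, Fasoli, Faugeras and Touboul \cite{bfft} obtained McKean-Vlasov equations for large networks of Hodgkin-Huxley and FitzHugh-Nagumo neurons; their proof was corrected in \cite{bft}. They observed that the tractable models of the field are either not based on accepted microscopic dynamics or rely on approximations, and that the price of rigor was a complicated limit equation. Equations of this kind have since been analyzed in particular regimes, see for instance \cite{mqt,bfo,lp}. On the other side, nonlinear Hawkes processes and their mean-field limits are well understood \cite{bm,dfh}, but the intensity is there taken as given.

\medskip

In this article we derive the second description from the first, for excitable neurons with weak noise and inputs of the order of the noise variance. Under assumptions (H1)--(H3) below, on bounded time intervals and starting from the uncoupled stationary state, we obtain the following results.
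\begin{enumerate}
\item We compute the intensity of the first spike of each neuron, given the spike history of the network. For bounded rescaled inputs it has asymptotically the GLM form, with explicit filters, uniformly in the size and the connectivity of the network (theorem~\ref{thm:main}).
\item When the rescaled conductances and the total spontaneous rate are bounded, we show that the first $m$ spikes of the network and of the GLM become statistically indistinguishable, for every $m$. With independent random conductances the population activities converge to a Hawkes process (theorem~\ref{thm:glm}).
\item When the total rate diverges, we obtain a closed equation for the firing rates of fully connected networks. We recover it from the mean-field equations of \cite{bfft} with steep release functions and constant maximum conductances (theorem~\ref{thm:rate}).
\end{enumerate}
No separation of time scales is assumed, and the neuron is not linearized at rest.

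Section~\ref{sec:models} presents the models and reviews earlier work. Section~\ref{sec:results} contains the assumptions, the statements and the proof of the main theorem. Section~\ref{sec:disc} discusses the results and their limits. The two other theorems are proved in the appendices.

\section{Conductance-based models with weak noise}\label{sec:models}

The small parameter $\eps\in(0,1]$ can be thought of as the inverse of the membrane area. The variance of the channel noise and the effect of one synapse per unit of capacitance are both proportional to it. We normalize the capacitance to one. Throughout, $C$ and $\kappa$ are positive constants that do not depend on $\eps$ and may change from line to line.

\subsection{The Hodgkin-Huxley model}

The state is $X=(V,x)\in D=\R\times[0,1]^3$, where $x_1,x_2,x_3$ are the gating variables. As in \cite{bfft}, noise acts on the current and on the channels:
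\begin{align*}
dV&=\big(I_0-\bar g_K x_1^4(V-E_K)-\bar g_{Na}x_2^3x_3(V-E_{Na})-g_L(V-E_L)\big)dt+\sqrt\eps\,\sigma\,dW,\\
dx_l&=\big(\rho_l(V)(1-x_l)-\zeta_l(V)x_l\big)dt+\sqrt\eps\sqrt{\rho_l(V)(1-x_l)+\zeta_l(V)x_l}\;\chi(x_l)\,dW^l .
\end{align*}
The conductances and $\sigma$ are positive. The rates $\rho_l,\zeta_l$ are positive and $C^2$, and need not be bounded. The function $\chi$ is $C^2$ and vanishes outside $(0,1)$; it may vanish identically. Outside $(0,1)$ a gating variable has no noise and an inward drift, so $D$ is invariant \cite[Proposition 3.3]{bft}.

\subsection{The FitzHugh-Nagumo model}

Here $X=(V,w)\in D=\R^2$ and, with $b,c,\sigma>0$,
\[
dV=(V-V^3/3-w+I_0)\,dt+\sqrt\eps\,\sigma\,dW,\qquad dw=c(V+a-bw)\,dt .
\]
The classical parameters, which are also those of the first numerical experiment in \cite{bfft}, give an excitable neuron. Results of this type are known \cite{sugie}, and we include the short verification.

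\begin{proposition}\label{prop:fn}
For $a=0.7$, $b=0.8$, $c=0.08$ and $I_0=0$, the noiseless system has a linearly stable equilibrium that attracts all trajectories.
\end{proposition}

\begin{proof}
With $z=w-bcV$ the system takes the Li\'enard form $\dot V=-\Phi(V)-z$, $\dot z=G'(V)$, where
\[
\Phi(V)=\tfrac13V^3-(1-bc)V,\qquad G(V)=c\big(aV+\tfrac{1-b}{2}V^2+\tfrac b{12}V^4\big).
\]
Since $G''>0$ and $G'(-1)>0$, there is one equilibrium, and $V_*<-1$. The Jacobian there has trace $-\Phi'(V_*)<0$ and determinant $G''(V_*)>0$.

By Filippov's criterion, a closed orbit requires a pair $V_1<V_*<V_2$ with $\Phi(V_1)=\Phi(V_2)$ and $G(V_1)=G(V_2)$. Indeed, on the two arcs of the orbit separated by the line $V=V_*$, the value of $G$ solves $dG/dz=-\Phi(V)-z$ with the same two end points. Without such a pair the two right-hand sides, as functions of $(G,z)$, would be strictly ordered, contradicting the comparison principle.

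Put $s=V_1+V_2$ and $q=V_1^2+V_2^2$. The two equalities read $q=6(1-bc)-s^2$ and $a+(1-b)s/2+bsq/12=0$. As $s^2\le2q$, the first gives $|s|\le2$ and $|s|q\le4\sqrt2$. The second then gives $a\le0.2+0.38$, which is false. Trajectories are bounded because $V^2+w^2/c$ decreases outside a compact set, and the Poincar\'e-Bendixson theorem concludes.
\end{proof}

Both models have the form
\begin{equation}\label{eq:single}
dX_t=f(X_t)\,dt+\sqrt\eps\,g(X_t)\,dW_t,\qquad X=(V,x)\in D\subset\R^d,
\end{equation}
where $g$ is a diagonal matrix whose first entry is the constant $\sigma>0$. We write $F$ for the first component of $f$ and $e_1$ for the first basis vector.

\subsection{Spikes, synapses and maximum conductances}

Fix $\theta\in\R$, $\beta\in\R^{d-1}$ and $\delta>0$, and let $\ell(X)=V-\beta\cdot x$. A time $\tau$ is a \emph{spike} of the path $X$ if
\[
\ell(X_\tau)=\theta\quad\text{and}\quad \ell(X_t)<\theta\ \text{ for all }t\in[\tau-\delta,\tau).
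\]
Two spikes are more than $\delta$ apart. The choice $\beta=0$ is a plain voltage threshold. A nonzero $\beta$ lets the threshold depend on the gating variables, as it does in real cells \cite{pb}.

The network has $N$ neurons divided into $P$ populations, with $P$ fixed. Neuron $i$ belongs to population $p(i)$, and population $\alpha$ has $N_\alpha$ members. All the single-neuron data may depend on the population. We write $\alpha=p(i)$ for a postsynaptic neuron and $\gamma=p(j)$ for a presynaptic one.

Let $Z^j_t$ be the number of spikes of neuron $j$ in $(0,t]$. Each spike triggers a stereotyped conductance, as in the pulse model of transmitter release \cite{dms} without saturation:
\[
y^j(t)=\int_{(0,t)}\psi_\gamma(t-s)\,dZ^j_s .
\]
The waveform $\psi_\gamma$ has locally bounded variation and vanishes on $(-\infty,0]$. We say that there is a \emph{transmission delay} if all the $\psi_\gamma$ vanish on some interval $[0,t_0]$ with $t_0>0$. The synapse from $j$ to $i$ has maximum conductance $\eps J_{ij}\ge0$ and reversal potential $E_{\alpha\gamma}$.

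\subsection{Putting the network together}

For $t\ge0$ the network equations are
\begin{equation}\label{eq:net}
dX^i_t=f_\alpha(X^i_t)\,dt+\sqrt\eps\,g_\alpha(X^i_t)\,dW^i_t
+\eps\Big(I_i(t)-\sum_{j=1}^NJ_{ij}(V^i_t-E_{\alpha\gamma})\,y^j(t)\Big)e_1\,dt .
\end{equation}
The Brownian motions are independent, and the stimuli $I_i$ are deterministic with locally bounded variation. For $t\le0$ the neurons are independent stationary solutions of \eqref{eq:single}. The matrix $J$ is arbitrary.

For a function $h$, let $\|h\|_t$ be the sum of its supremum norm and its total variation on $[0,t)$. We measure the input received by neuron $i$ before time $t$ by
\[
M_i(t)=\|I_i\|_t+\sum_jJ_{ij}Z^j_{t-}.
\]

\subsection{From input noise to point processes: a short overview}

Replacing noise in the input by a firing intensity is an old problem in computational neuroscience. Approximate hazard functions were proposed by Plesser and Gerstner \cite{pg} and by Chizhov and Graham \cite{cg}. Ostojic and Brunel \cite{ob} built linear-nonlinear cascades by matching the linear and the static responses of spiking models. Schwalger \cite{schwalger} developed level-crossing approximations for integrate-and-fire neurons, and pointed out that there is no standard method for deriving the link function. These works give approximations that are tested by simulation.

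The closest antecedent of our formula is the \emph{logarithmic susceptibility} of Smelyanskiy, Dykman, Rabitz and Vugmeister \cite{sdrv,dykman}. They argued, by perturbing the action, that the logarithm of an activated escape rate responds linearly to a weak forcing, with a kernel given by the optimal path. The idea that the filter is an optimal momentum is theirs. Optimal paths have also been used to describe spike-triggered averages \cite{paninski,bgr}, escape in the FitzHugh-Nagumo model \cite{khovanov}, and spontaneous firing in electrically coupled networks \cite{mz}. Synapses of the order of the inverse logarithm of the number of inputs, which arise in theorem~\ref{thm:glm}, were proposed for conductance-based integrate-and-fire networks in \cite{shb}.

A large deviation principle cannot prove the formula by itself. An input of order $\eps$ changes the firing rate by a bounded factor, which is invisible on the exponential scale. Our approach avoids computing the rate. We express the \emph{ratio} of the driven rate to the spontaneous rate exactly, as the mean of a Girsanov density under the law of the neuron seen from a typical spike. Large deviations then serve only to show that this law concentrates. We know of no earlier proof that a network of conductance-based neurons converges to a GLM.

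\section{Point-process equations for conductance-based models}\label{sec:results}

\subsection{Setting of the problem}

We drop the population index when only one neuron is involved. The space $C(\R;D)$ carries the topology of locally uniform convergence. The \emph{action} of a bounded path is
\[
\Act(\varphi)=\inf\Big\{\frac12\int_\R|u|^2dt\ :\ \dot\varphi=f(\varphi)+g(\varphi)u\Big\},
\]
with $\inf\emptyset=\infty$. Unbounded paths have infinite action. The cost of a spike is
\begin{equation}\label{eq:U}
U=\inf\{\Act(\varphi):\ \ell(\varphi(0))=\theta\}.
\end{equation}
We make three assumptions on each population.

\begin{description}
\item[(H1) Dissipative dynamics.] The coefficients $f,g$ are $C^2$ on $\R^d$. The closed set $D$ is invariant for \eqref{eq:single} and for the controlled equation, whatever current is added to the first component. There is a quadratic form $Q\ge0$ such that, on $D$,
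\[
|X|^2\le C(1+Q),\quad \nabla Q\cdot f\le C-\kappa Q,\quad |g\nabla Q|^2\le CQ,\quad \operatorname{tr}(g\,\nabla^2Q\,g)\le C .
\]
\item[(H2) Excitability.] The field $f$ has a linearly stable zero $X_*\in D$ that attracts all trajectories in $D$, and $\ell(X_*)<\theta$.
\item[(H3) Unique optimal path.] Problem \eqref{eq:U} has only one minimizer.
\end{description}

Assumption (H1) always holds for our two models, with $Q=V^2$ for Hodgkin-Huxley and $Q=V^2+w^2/c$ for FitzHugh-Nagumo. It rules out explosion, so \eqref{eq:net} has a unique solution, built from one spike to the next. It also gives an invariant probability measure for \eqref{eq:single}, by the Krylov-Bogoliubov argument. We fix one for each $\eps$ and each population; its uniqueness is not needed. The \emph{spontaneous rate} $r$, which depends on $\eps$, is the mean number of spikes per unit time of the stationary solution.

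Let $H(X,\xi)=\xi\cdot f(X)+\frac12|g(X)\xi|^2$.

\begin{lemma}\label{lem:action}
Assume (H1) and (H2).
\begin{enumerate}
\item[(a)] The sublevel sets of $\Act$ are compact, and a path of finite action tends to $X_*$ as $t\to-\infty$. The infimum \eqref{eq:U} is attained and $0<U<\infty$.
\item[(b)] Let $\varphi$ be a minimizer. Its optimal control vanishes for $t>0$ and equals $g(\varphi)\xi$ for $t<0$, where
\begin{equation}\label{eq:ham}
\dot\varphi=\nabla_\xi H,\qquad\dot\xi=-\nabla_XH,\qquad H=0,\qquad\xi(0)=\nu\nabla\ell\ \text{ with }\nu>0 .
\end{equation}
Moreover $\ell(\varphi(t))<\theta$ for all $t\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along a controlled path, (H1) gives $\dot Q\le C-\kappa Q+C|u|^2$. For a bounded path we can integrate from $-\infty$, and get $\sup Q\le C(1+\Act)$. Paths in a sublevel set are thus uniformly bounded and equicontinuous. Weak compactness of the controls in $L^2$ shows that the set is closed, and that optimal controls exist.

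By (H2), $X_*$ attracts compact sets uniformly, so it is the only bounded solution of $\dot\varphi=f(\varphi)$ on $\R$. If $\Act(\varphi)<\infty$, every limit point of $\varphi(t+\cdot)$ as $t\to-\infty$ is such a solution. Hence $\varphi(t)\to X_*$. A short and strong control along $e_1$ raises $V$ by any amount while barely moving $x$, so $U<\infty$. The infimum is attained by compactness, and it is positive because $\ell(X_*)<\theta$.

(b) The control $u$ vanishes for $t>0$, since switching it off there is allowed. Fix $T>0$, keep the path before $-T$, and vary the control on $[-T,0]$. The map $u\mapsto\ell(\varphi(0))$ is $C^1$ on $L^2$. Its gradient is $g(\varphi)\bar\xi$, where $\bar\xi$ solves the adjoint of the linearized equation with $\bar\xi(0)=\nabla\ell$. This gradient is a continuous function of time whose first component equals $\sigma$ at $0$, so it is not zero. The Lagrange multiplier rule gives $u=g(\varphi)\xi$ with $\xi=\nu\bar\xi$, and the two differential equations in \eqref{eq:ham} follow. The multiplier does not depend on $T$ because $u_1(0-)=\sigma\nu$. It is not zero because $U>0$.

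We may also replace $f+gu$ by $s(f+gu)$ on $[-T,0]$, with $s$ close to $1$. After a change of time this is an admissible path, and that piece costs $\frac s2\int_{-T}^0|u|^2$. The multiplier rule for $s$ reads $\frac12\int_{-T}^0|u|^2=\int_{-T}^0\xi\cdot(f+gu)$, that is, $\int_{-T}^0H=0$. Since $H$ is conserved, $H=0$.

Suppose that $\ell(\varphi(t))=\theta$ for some $t<0$. Switching off the control after $t$ and translating time would give an action smaller than $U$, since $u_1(0-)\neq0$. As $\varphi(-\infty)=X_*$, we conclude that $\ell(\varphi)<\theta$ on $(-\infty,0)$. By $H=0$, the left and right derivatives of $\ell(\varphi)$ at $0$ are $\frac\nu2|g\nabla\ell|^2$ and $-\frac\nu2|g\nabla\ell|^2$. Hence $\nu>0$, and $\ell(\varphi)<\theta$ just after $0$. A later return to $\theta$ would give, by translation, a minimizer that touches $\theta$ at a negative time, which we have excluded.
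\end{proof}

We now show that (H3) is generic. The argument follows the classical link between uniqueness of optimal paths and differentiability of the value function \cite{cs}.

\begin{proposition}\label{prop:generic}
Assume (H1) and that $X_*$ is linearly stable and globally attracting. Then (H3) holds for Lebesgue almost every $(\theta,\beta)$ with $\ell(X_*)<\theta$. For the FitzHugh-Nagumo model with $\beta=0$, it holds for all but countably many $\theta>V_*$.
\end{proposition}

\begin{proof}
Let $\varphi=(V,x)$ be a minimizer. Multiply its control by $1+s$ on $[-1,0]$. At $s=0$ the derivative of the action is $\int_{-1}^0|u|^2>0$, and that of $\ell(\varphi(0))$ is $\nu^{-1}\int_{-1}^0|u|^2$. By the implicit function theorem we can adjust $s$ to reach any nearby threshold, and
\[
U(\theta',\beta')\le U(\theta,\beta)+\nu(\theta'-\theta)+\nu x(0)\cdot(\beta'-\beta)+o(|\theta'-\theta|+|\beta'-\beta|).
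\]
Thus $(\nu,\nu x(0))$ is a supergradient of $U$. It determines $\varphi(0)$ and $\xi(0)$, hence $\varphi$. For the FitzHugh-Nagumo model with $\beta=0$, the supergradient $\nu$ of $\theta\mapsto U$ is enough: $H=0$ gives $F(\theta,w(0))=-\sigma^2\nu/2$, which determines $w(0)$.

It remains to show that a function has two distinct supergradients $s,s'$ only on a null set, and only on a countable set in dimension one. At such a point there are an index $j$, a rational $q$ and an integer $n$ such that, after exchanging $s$ and $s'$ if needed,
\[
s_j\le q-2/n,\qquad s'_j\ge q+2/n,\qquad |s|,|s'|\le n,
\]
and both remainders are at most $|z|/n$ for increments $|z|\le1/n$. Take two points with the same $(j,q,n)$ whose difference $z$ satisfies $|z|\le1/n$ and $z_j\ge0$. Add the inequality for $s$ at the first point to the inequality for $s'$ at the second. This gives $z_j\le(n^2+1)|z^\perp|$, where $z^\perp$ collects the other coordinates. Each of these countably many classes therefore lies locally in a Lipschitz graph, and is discrete in dimension one.
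\end{proof}

By propositions~\ref{prop:fn} and~\ref{prop:generic}, the classical FitzHugh-Nagumo neuron satisfies (H1)--(H3) for all but countably many voltage thresholds above rest.

\subsection{The firing intensity of a neuron in the network}

Let $(\varphi^\alpha,\xi^\alpha)$ be the optimal path and momentum of population $\alpha$. For $t\ge0$ we define the filters
\begin{equation}\label{eq:filters}
\begin{gathered}
k_\alpha(t)=\xi^\alpha_1(-t),\qquad v_\alpha(t)=\varphi^\alpha_1(-t),\\
K_{\alpha\gamma}(t)=\int_0^tk_\alpha(s)\big(E_{\alpha\gamma}-v_\alpha(s)\big)\psi_\gamma(t-s)\,ds .
\end{gathered}
\end{equation}
They do not depend on $\eps$. Since $k_\alpha,v_\alpha$ are continuous and $\psi_\gamma$ has locally bounded variation, $K_{\alpha\gamma}$ is locally Lipschitz, with $K_{\alpha\gamma}(0)=0$. Writing $*$ for convolution on $[0,t]$, we define the \emph{GLM intensity}
\begin{equation}\label{eq:glm}
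\tilde\lambda_i(t)=r_\alpha\exp\Big(k_\alpha*I_i(t)+\sum_{j=1}^NJ_{ij}\int_{(0,t)}K_{\alpha\gamma}(t-s)\,dZ^j_s\Big).
\end{equation}
Let $\mathcal G_t=\sigma(Z^j_s:\ s\le t,\ j\le N)$ be the spike history, and let $\tau_i$ be the first spike of neuron $i$ after time $0$.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). Then $\eps\log r_\alpha\to-U_\alpha$ as $\eps\to0$. For all $T,M>0$ there are numbers $\eta_\eps\to0$, independent of $N$, of $J$ and of the stimuli, such that the following holds for small $\eps$ and every neuron $i$ of the network \eqref{eq:net}.
\begin{enumerate}
\item[(a)] The process $\one_{\{\tau_i\le t\}}$ has a $\mathcal G_t$-intensity $\lambda_i(t)\one_{\{t\le\tau_i\}}$, and
\[
\Big|\frac{\lambda_i(t)}{\tilde\lambda_i(t)}-1\Big|\le\eta_\eps\qquad\text{whenever }t\le T\wedge\tau_i\text{ and }M_i(t)\le M .
\]
Almost surely no other neuron fires at time $\tau_i$.
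\item[(b)] The probability that the second spike of neuron $i$ occurs at a time $t\le T$ with $M_i(t)\le M$ is at most $\eta_\eps r_\alpha$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas about one isolated neuron satisfying (H1)--(H3). In both, $X$ is the stationary solution of \eqref{eq:single} on the whole time axis, and $\varphi$ is the optimal path.

\begin{lemma}\label{lem:ld}
\begin{enumerate}
\item[(a)] For every $T$ there are $C,\kappa$ such that $\Pb(\sup_{|t|\le T}|X_t|^2>L)\le e^{(C-\kappa L)/\eps}$ for all $L$.
\item[(b)] For every closed set $\mathcal C\subset C(\R;D)$, $\ \limsup_{\eps\to0}\eps\log\Pb(X\in\mathcal C)\le-\inf_{\mathcal C}\Act$.
\item[(c)] For every $\eta>0$ there is $T_1>\delta$ such that, for small $\eps$,
\[
\Pb\big(\ell(X_t)<\theta\text{ on }[0,\delta],\ \ell(X_{T_1})>\theta\big)\ge e^{-(U+\eta)/\eps}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
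(a) Let $\mathcal L$ be the generator and $\Psi=e^{\kappa_0Q/\eps}$. For $\kappa_0$ small enough, (H1) gives
\[
\mathcal L\Psi\le\frac{\kappa_0}{\eps}(C-\kappa Q)\Psi\le-\Psi+e^{C/\eps}.
\]
Hence $\E_x\Psi(X_t)\le e^{-t}\Psi(x)+e^{C/\eps}$. Truncating $\Psi$, using invariance and letting $t\to\infty$, we find $\E\Psi(X_0)\le e^{C/\eps}$. Dynkin's formula, from time $-T$ to the first time at which $Q$ exceeds a given level, yields (a).

(b) We use the Freidlin-Wentzell theorem in the following form \cite[Theorem 5.6.7 and Corollary 5.6.15]{dz}. For bounded Lipschitz coefficients, possibly degenerate, the large deviation bounds with rate $\frac12\int|u|^2$ hold on bounded time intervals, uniformly over compact sets of initial points. We only apply it near a given path, so the coefficients may be truncated.

The laws of $X$ are exponentially tight. This follows from (a) and from Bernstein's inequality for the increments of the martingale part, stopped on leaving a ball. It therefore suffices to find, for each path $\omega$ and each $L<\Act(\omega)$, a neighborhood of $\omega$ with probability at most $e^{-L/\eps}$ for small $\eps$. If $\omega$ is unbounded, (a) and stationarity provide one. If $\omega$ is bounded, its action on some interval $[-T,T]$ exceeds $L$. By lower semicontinuity the same is true of the infimum over a small closed tube around $\omega$ on that interval. The Markov property at time $-T$ and the uniform upper bound conclude.

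(c) Follow $\varphi$ up to time $0$, then apply a large constant control along $e_1$ for a very short time. This gives a path $\varphi^+$, with control $u$ of cost at most $U+\eta/2$, that ends strictly above the threshold.

Choose a Euclidean norm and a ball $B$ centered at $X_*$ in which $\langle f(X)-f(Y),X-Y\rangle\le-\kappa|X-Y|^2$. Choose $T_0$ such that $\varphi$ stays in the ball of half the radius before $-T_0$. For $T>T_0$, let $\omega$ solve the equation with control $u$ and $\omega(-T)=X_*$. While both paths are in $B$,
\[
\frac{d}{dt}|\omega-\varphi^+|^2\le(-2\kappa+C|u|)\,|\omega-\varphi^+|^2\le C|u|^2|\omega-\varphi^+|^2 .
\]
For large $T$ it follows that $|\omega-\varphi^+|\le C|\varphi(-T)-X_*|$ on $[-T,-T_0]$, with $C$ independent of $T$. By continuous dependence after $-T_0$, the path $\omega$ also ends above the threshold when $T$ is large.

Precede $\omega$ by a rest of duration $\delta$ at $X_*$, and translate time. The event in (c) contains a tube around the resulting path. By (b), $X_0\to X_*$ in probability, and the uniform lower bound gives (c).
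\end{proof}

On the event in (c) there is a spike in $(0,T_1]$, so $rT_1\ge e^{-(U+\eta)/\eps}$. Conversely, $r$ is at most $1+1/\delta$ times the probability that $\ell(X)$ takes the value $\theta$ in $[0,1]$, to which (b) applies. This proves that $\eps\log r\to-U$.

The \emph{Palm law} $\Pb^0$ is the law of the neuron seen from a typical spike. It is characterized by the Campbell-Mecke formula \cite[Chapter 1]{bb}: for measurable $\Gamma\ge0$,
\begin{equation}\label{eq:palm}
\E\sum_{\tau\text{ spike}}\Gamma(\tau,X_{\tau+\cdot})=r\int_\R\E^0\,\Gamma(t,X)\,dt .
\end{equation}
For a path $X=(V,x)$, set
\[
A_s(X)=V_s-V_0-\int_0^sF(X_t)\,dt,\qquad B_s(X)=\frac{V_s^2-V_0^2}{2}-\int_0^sV_tF(X_t)\,dt .
\]
These are continuous functionals of the path. For a solution of \eqref{eq:single}, It\^o's formula gives
\begin{equation}\label{eq:AB}
dA=\sqrt\eps\,\sigma\,dW^1,\qquad dB=\sqrt\eps\,\sigma V\,dW^1+\tfrac12\eps\sigma^2dt ,
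\end{equation}
where $W^1$ is the component of $W$ that drives $V$. Fix $T$, and define
\[
\Delta(X)=\sup_{[-T,0]}|A(X)-A(\varphi)|+\sup_{[-T,0]}|B(X)-B(\varphi)|+\eps\sup_{[-T,0]}(1+V^2).
\]

\begin{lemma}\label{lem:palm}
As $\eps\to0$, $\sup_{[-T,0]}|X-\varphi|\to0$ in $\Pb^0$-probability, the $\Pb^0$-probability of a spike in $[-T,0)$ tends to $0$, and $\E^0e^{q\Delta}\to1$ for every $q>0$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of paths $\omega$ such that, for some $t\in[0,1]$, we have $\ell(\omega_t)=\theta$ and $\sup_{[-T,0]}|\omega_{t+\cdot}-\varphi|\ge\eta$. It is closed. By (H3) it contains no path of action at most $U$, so $\inf_{\mathcal C}\Act>U$ by compactness of the sublevel sets. Formula \eqref{eq:palm} and lemma~\ref{lem:ld}(b) give
\[
\Pb^0\Big(\sup_{[-T,0]}|X-\varphi|\ge\eta\Big)\le\frac{1+1/\delta}{r}\,\Pb(X\in\mathcal C)\longrightarrow0 .
\]
Under $\Pb^0$ there is a spike at $0$, so a spike in $[-T,0)$ must lie in $[-T,-\delta]$. On this interval $\ell(\varphi)$ is bounded away from $\theta$ by lemma~\ref{lem:action}. This proves the second claim.

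By continuity of $A$ and $B$, $\Delta\to0$ in $\Pb^0$-probability. For $t\in[0,1]$, $\Delta(X_{t+\cdot})$ is at most a constant plus $\sup V^2$ plus the oscillations of $A$ and $B$, all taken over $[-T,1]$. On the event $\sup V^2\le L$, with $L\geq1$, the martingales in \eqref{eq:AB} have quadratic variation at most $C\eps L$ on this interval. Lemma~\ref{lem:ld}(a) and Bernstein's inequality therefore give
\begin{equation}\label{eq:tail}
\Pb\Big(\sup_{t\in[0,1]}\Delta(X_{t+\cdot})>L\Big)\le e^{(C-\kappa L)/\eps}.
\end{equation}
Since $r\ge e^{-(U+1)/\eps}$ for small $\eps$, the same bound holds for $\Pb^0(\Delta>L)$ with a larger $C$. Hence $e^{q\Delta}$ is uniformly integrable as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
\emph{One neuron with a deterministic input.} Let $h=(h_0,h_1)$ have locally bounded variation, and add the current $\eps(h_0(t)-h_1(t)V)$ to \eqref{eq:single} for $t\ge0$. By Girsanov's theorem and \eqref{eq:AB}, the new law has density $\exp\Theta_t(h,X_{t+\cdot})$ up to time $t$ with respect to the stationary one, where
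\begin{multline*}
\sigma^2\Theta_t(h,X)=\int_{-t}^0h_0(t+s)\,dA_s-\int_{-t}^0h_1(t+s)\,dB_s\\
+\frac\eps2\int_{-t}^0\Big(\sigma^2h_1(t+s)-\big(h_0(t+s)-h_1(t+s)V_s\big)^2\Big)ds .
\end{multline*}
This holds at bounded stopping times as well. It is justified by stopping on leaving a large ball, since neither equation explodes. The first two integrals are Riemann-Stieltjes integrals, so $\Theta$ is defined for every continuous path.

Apply this at the first spike after time $0$, and use \eqref{eq:palm}. We find that this spike has the exact density
\begin{equation}\label{eq:exact}
q(t;h)=r\,\E^0\big[e^{\Theta_t(h,X)}\,;\ \text{no spike in }(-t,0)\big].
\end{equation}
Its hazard is $\lambda(t;h)=q(t;h)/(1-\int_0^tq(s;h)\,ds)$, set to zero when the denominator vanishes. Both depend only on the restriction of $h$ to $[0,t)$.

Along $\varphi$ and for negative times, $dA=\sigma^2\xi_1\,ds$ and $dB=\varphi_1\,dA$. For $X=\varphi$, the first two integrals therefore contribute to $\Theta_t$ the amount
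\[
L_t(h)=\int_0^tk(t-s)\big(h_0(s)-h_1(s)\,v(t-s)\big)ds .
\]
If $t\le T$ and $\|h\|_t\le M'$, integration by parts gives
\begin{equation}\label{eq:theta}
|\Theta_t(h,X)-L_t(h)|\le C\Delta(X),\qquad|L_t(h)|\le C,
\end{equation}
where $C$ depends only on $T$, $M'$ and the neuron. By \eqref{eq:exact} and lemma~\ref{lem:palm},
\[
\Big|\frac{q(t;h)}{re^{L_t(h)}}-1\Big|\le\E^0\big[e^{C\Delta}-1\big]+\Pb^0\big(\text{a spike in }[-T,0)\big)\longrightarrow0 .
\]
In particular $\int_0^tq\le Cr\to0$. Uniformly over $t\le T$ and $\|h\|_t\le M'$, we obtain
\begin{equation}\label{eq:hazard}
\lambda(t;h)=(1+o(1))\,r\,e^{L_t(h)} .
\end{equation}

\emph{The first spike in the network.} Neuron $i$ receives the input
\[
h^i=\Big(I_i+\sum_jJ_{ij}E_{\alpha\gamma}y^j,\ \sum_jJ_{ij}y^j\Big).
\]
For $t\le T$ we have $\|h^i\|_t\le CM_i(t)$. By \eqref{eq:filters}, $r_\alpha e^{L_t(h^i)}=\tilde\lambda_i(t)$.

Consider the network from which neuron $i$ has been removed, with the same noises and initial histories. Let $\bar h$ be the input that it would send to $i$, stimulus included. This reduced network is independent of $W^i$ and of the initial history of $i$. Since $y^i=0$ until $\tau_i$, it coincides with the other neurons of the true network on $[0,\tau_i]$. Conditionally on the reduced network, $\tau_i$ is therefore the first spike of a neuron with deterministic input $\bar h$, and it has density $q(t;\bar h)$. In particular it almost surely differs from the spikes of the other neurons.

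Let $\Gamma_t\ge0$ be $\mathcal G_t$-predictable, that is, a function of $t$ and of the spikes strictly before $t$. Let $\bar\Gamma_t$ be its value on the spikes of the reduced network. On $\{t\le\tau_i\}$ we have $\Gamma_t=\bar\Gamma_t$, and $h^i=\bar h$ on $[0,t)$. Hence
\begin{align*}
\E\big[\Gamma_{\tau_i};\tau_i<\infty\big]=\E\int_0^\infty\bar\Gamma_t\,q(t;\bar h)\,dt
&=\E\int_0^\infty\bar\Gamma_t\,\lambda(t;\bar h)\one_{\{t\le\tau_i\}}\,dt\\
&=\E\int_0^{\tau_i}\Gamma_t\,\lambda(t;h^i)\,dt .
\end{align*}
This identifies the intensity as $\lambda_i(t)=\lambda(t;h^i)$, and (a) follows from \eqref{eq:hazard}.

\emph{The second spike.} Now take as reference the network in which neuron $i$ receives no input but keeps its outgoing synapses. There $X^i$ is a stationary solution of \eqref{eq:single}. By Girsanov's theorem, the true network has density $\exp\Theta_t(h^i,X^i_{t+\cdot})$ with respect to the reference one. The input $h^i$ now depends on $X^i$, but \eqref{eq:theta} holds path by path. Evaluating the density at the second spike and using \eqref{eq:palm}, we bound the probability in (b) by
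\[
r_\alpha T\;\E^0\big[e^{C(1+\Delta)}\,;\ \text{a spike in }[-T,0)\big].
\]
This is $o(r_\alpha)$ by lemma~\ref{lem:palm} and the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Convergence of the network to the GLM and to the rate equation}

We call \emph{the GLM} the $N$-variate point process with intensities \eqref{eq:glm}. Such a process may explode, but its first $m$ spikes are always well defined. By the \emph{$m$-record} of a process we mean the list of the times and labels of its first $m$ spikes in $(0,T]$, or of all of them if there are fewer.

\begin{theorem}\label{thm:glm}
Assume (H1)--(H3). Fix $T$, $M$ and $m$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] {\bf Arbitrary connectivity.} The total variation distance between the laws of the $m$-records of the network \eqref{eq:net} and of the GLM tends to zero, uniformly over all networks with
\[
\sum_\alpha N_\alpha r_\alpha\le M,\qquad\max_{i,j}J_{ij}\le M,\qquad\max_i\|I_i\|_T\le M .
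\]
\item[(b)] {\bf Random maximum conductances.} Suppose that $N_\alpha r_\alpha\to\Lambda_\alpha\in(0,\infty)$ and that $I_i=I_\alpha$ is fixed. Let the $J_{ij}$ be independent of each other, of the noises and of the initial histories, each distributed as a fixed variable $J_{\alpha\gamma}\in[0,M]$. Label the spikes by their population only. Then the conditional law of the $m$-record given $J$ converges in total variation, in probability, to that of the Hawkes process $(\hat Z^1,\dots,\hat Z^P)$ with intensities
\begin{equation}\label{eq:hawkes}
\hat\lambda_\alpha(t)=\Lambda_\alpha\exp\Big(k_\alpha*I_\alpha(t)+\sum_{\gamma=1}^P\int_{(0,t)}\log\E\big[e^{J_{\alpha\gamma}K_{\alpha\gamma}(t-s)}\big]\,d\hat Z^\gamma_s\Big).
\end{equation}
\end{enumerate}
If there is a transmission delay, both statements hold for the complete spike trains on $(0,T]$.
\end{theorem}

When the populations emit many spikes, the limit is deterministic. Given $\Lambda_\alpha>0$, $\bar J_{\alpha\gamma}\ge0$ and stimuli $I_\alpha$, consider the Volterra equation
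\begin{equation}\label{eq:rate}
R_\alpha(t)=\Lambda_\alpha\exp\Big(k_\alpha*I_\alpha(t)+\sum_{\gamma=1}^P\bar J_{\alpha\gamma}\,K_{\alpha\gamma}*R_\gamma(t)\Big).
\end{equation}
Bounded solutions are unique, by Gronwall's lemma. One exists for short times by contraction, and on every bounded interval if there is a transmission delay, by the method of steps.

We compare \eqref{eq:rate} with the network \eqref{eq:net}, and also with the mean-field equations of \cite{bfft,bft}, whose synapses are kinetic. With constant maximum conductances $J^\eps_{\alpha\gamma}$ these read
\begin{equation}\label{eq:mkv}
\begin{aligned}
dX^\alpha&=f_\alpha(X^\alpha)dt+\sqrt\eps\,g_\alpha(X^\alpha)dW^\alpha+\Big(\eps I_\alpha-\sum_\gamma J^\eps_{\alpha\gamma}(V^\alpha-E_{\alpha\gamma})\E[y^\gamma_t]\Big)e_1dt,\\
dy^\alpha&=\big(a_r^\alpha S_\alpha(V^\alpha)(1-y^\alpha)-a_d^\alpha y^\alpha\big)dt+\sigma^y_\alpha(V^\alpha,y^\alpha)\,dW^{\alpha,y}.
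\end{aligned}
\end{equation}
Here $S_\alpha(V)=T^\alpha_{\max}/(1+e^{-s_\eps(V-\theta_\alpha)})$, and $\sigma^y_\alpha$ is the bounded channel-noise coefficient of \cite{bfft,bft}, which keeps $y^\alpha$ in $[0,1]$. We start from $y_0^\alpha=0$ and from the stationary law for $X_0^\alpha$, and we write $\bar S_\alpha=\E[S_\alpha(V^\alpha_0)]$.

\begin{theorem}\label{thm:rate}
Assume (H1)--(H3), let $R$ be a bounded solution of \eqref{eq:rate} on $[0,T]$, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] {\bf Network equations.} Let $n=n_\eps\to\infty$, at any speed. Suppose that $N_\alpha r_\alpha/n\to\Lambda_\alpha$, $J_{ij}=\bar J_{\alpha\gamma}/n$ and $I_i=I_\alpha$. Then, in probability,
\[
\sup_{t\le T}\Big|\frac1n\sum_{p(i)=\alpha}Z^i_t-\int_0^tR_\alpha(s)\,ds\Big|\longrightarrow0 .
\]
\item[(b)] {\bf Mean-field equations.} Take $\beta_\alpha=0$, $\Lambda_\alpha=1$ and $\psi_\gamma(t)=a_r^\gamma e^{-a_d^\gamma t}$ for $t>0$. Suppose that $\eps s_\eps\to\infty$ and $J^\eps_{\alpha\gamma}=\eps\bar J_{\alpha\gamma}/\bar S_\gamma$. Then the solutions of \eqref{eq:mkv} satisfy $\E[S_\alpha(V^\alpha_t)]/\bar S_\alpha\to R_\alpha(t)$ uniformly on $[0,T]$.
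\end{enumerate}
\end{theorem}

These two theorems are proved in appendices~\ref{app:glm} and~\ref{app:rate}.

\section{Discussion and conclusion}\label{sec:disc}

In the regime studied here, the ingredients of the GLM have a biophysical meaning. The exponential link comes from the Girsanov density. The filter is linear because nearly all spikes are reached along one path. The nonlinearity of the ion channels enters through that path, which solves the ordinary differential equation \eqref{eq:ham}. By lemma~\ref{lem:palm} and \eqref{eq:AB}, $\sigma^2k$ is the limit, in integrated form, of the spike-triggered average of the noise current. The coupling filter from $j$ to $i$ is the conductance $J_{ij}$ times a kernel that depends only on the two cell types. Since theorem~\ref{thm:glm} holds in total variation, any test or estimator based on the $m$-record behaves asymptotically in the same way for the network and for the GLM.

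These results complement the propagation of chaos of \cite{bfft}. In theorem~\ref{thm:glm}(b) the populations have size $e^{(U_\alpha+o(1))/\eps}$, so the synapses are of order $1/\log N$ instead of $1/N$. One presynaptic spike then multiplies the intensity of its target by a factor of order one. The population activity remains random in the limit, and it depends on the whole law of the maximum conductances. In the deterministic regime, theorem~\ref{thm:rate} replaces a nonlinear Fokker-Planck equation, with five state variables per Hodgkin-Huxley population, by one scalar integral equation per population, without any moment closure.

The results have several limitations. For the Hodgkin-Huxley model we assume (H2) and do not verify it, and we prove (H3) only for almost every threshold hyperplane. Assumption (H2) excludes oscillating neurons and neurons whose threshold is the stable manifold of a saddle. The optimal path just touches the threshold, so $\theta$ should be read as the depolarization needed to trigger release. We need current noise, and we do not treat white-noise fluctuations of the maximum conductances. We give no rate of convergence. Finally, on a bounded time interval second spikes are negligible, so we obtain no post-spike filter, and we make no claim about long-time behavior at fixed $\eps$. A time-uniform version of theorem~\ref{thm:main} would be the natural tool for relating the bifurcations of \eqref{eq:rate} to those of the mean-field equations.

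\appendix

\section{Proof of theorem~\ref{thm:glm}}\label{app:glm}

\emph{Part (a).} Up to and including the time of the $m$th spike, $M_i(t)\le M(1+m)$ for all $i$. We apply theorem~\ref{thm:main} with this bound, and note that $\tilde\lambda_i\le Cr_{p(i)}$ on this time interval. Call a record \emph{simple} if its labels are distinct. By theorem~\ref{thm:main}(b), the probability that a neuron fires twice by the end of the record is at most $\eta_\eps\sum_ir_{p(i)}\le M\eta_\eps$. Outside this event the record is simple and its times are distinct.

Consider a simple record $((t_1,i_1),\dots,(t_n,i_n))$ with $n\le m$. Put $t_*=t_m$ if $n=m$, and $t_*=T$ otherwise. With respect to Lebesgue measure on the times and counting measure on the labels, its density under the GLM is
\[
\tilde\pi=\prod_{l=1}^n\tilde\lambda_{i_l}(t_l)\ \exp\Big(-\sum_i\int_0^{t_*}\tilde\lambda_i\,dt\Big).
\]

For the network, consider the marked point process of first spikes, terminated with a special mark as soon as some neuron fires again. We use Jacod's formula \cite{jacod}: between two points, the compensator of a mark is the conditional law of the next point with that mark, divided by the conditional probability $G(t-)$ that no point has yet occurred. By theorem~\ref{thm:main}(a), the next point occurs at time $t$ with a new label $i$ with density $\lambda_i(t)G(t-)$. It follows that $-dG\ge G\sum_{i\text{ new}}\lambda_i\,dt$, so that $G$ is at most the exponential of $-\int\sum_{i\text{ new}}\lambda_i\,dt$. The density of a simple record in the network therefore satisfies
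\[
\pi\le\prod_{l=1}^n\lambda_{i_l}(t_l)\ \exp\Big(-\sum_i\int_0^{t_*\wedge\tau_i}\lambda_i\,dt\Big).
\]
At most $m$ neurons have $\tau_i<t_*$. Hence
\begin{equation}\label{eq:ratio}
\frac{\pi}{\tilde\pi}\le(1+\eta_\eps)^m\exp\Big(CMT\eta_\eps+CmT\max_\alpha r_\alpha\Big)=1+o(1),
\end{equation}
uniformly. The total variation distance between two probability measures is the mass of the positive part of their difference. By \eqref{eq:ratio} this mass is $o(1)$ on simple records, and it is at most $M\eta_\eps$ on the others. This proves (a).

\medskip

\emph{Part (b).} We may enlarge $M$ so that the bounds of part (a) hold. Fix distinct $j_1,\dots,j_n$ with $n\le m$, and numbers $z_l$ bounded by $\max_{\alpha,\gamma}\sup_{[0,T]}|K_{\alpha\gamma}|$. The variables $\exp(\sum_lz_lJ_{ij_l})$, for $p(i)=\alpha$, are bounded and independent. Hoeffding's inequality gives
\[
\Pb\Big(\Big|\frac1{N_\alpha}\sum_{p(i)=\alpha}e^{\sum_lz_lJ_{ij_l}}-\prod_l\E\, e^{z_lJ_{\alpha p(j_l)}}\Big|>\eta\Big)\le2e^{-\kappa\eta^2N_\alpha}.
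\]
Both terms in the difference are uniformly Lipschitz in $z$, so a finite net of values of $z$ suffices. There are $e^{O(1/\eps)}$ choices of indices, while $N_\alpha\ge e^{\kappa/\eps}$. By a union bound, there is a set of matrices $J$, of probability tending to one, on which
\[
\sum_{p(i)=\alpha}\tilde\lambda_i(t)=(1+o(1))\,\hat\lambda_\alpha(t)
\]
uniformly over all simple records and all $t\le t_*$. Here $\hat\lambda_\alpha$ is evaluated on the record labeled by populations.

Fix such a matrix. First use this estimate in the exponential factor of $\tilde\pi$, which then no longer depends on the individual labels. Next sum over distinct labels in prescribed populations, starting with $i_n$ and ending with $i_1$. By \eqref{eq:ratio}, the simple records of the network contribute a density at most $1+o(1)$ times that of the process \eqref{eq:hawkes}. The other records have mass $o(1)$, and we conclude as in part (a).

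\medskip

\emph{Transmission delay.} In this case all the $K_{\alpha\gamma}$ vanish on $[0,t_0]$. If the GLM has at most $n$ spikes up to time $t$, its total intensity on $[t,t+t_0]\cap[0,T]$ is at most $Ce^{Cn}$. By induction over $\lceil T/t_0\rceil$ intervals, its number of spikes in $(0,T]$ is tight, uniformly over the networks considered. The same holds for \eqref{eq:hawkes}. The distance between the complete spike trains is at most the distance between the $m$-records plus the probability that the point-process model has $m$ spikes or more. Let $\eps\to0$, then $m\to\infty$. \qed

\section{Proof of theorem~\ref{thm:rate}}\label{app:rate}

\emph{Part (a).} Let $z_\alpha(t)=n^{-1}\sum_{p(i)=\alpha}Z^i_t$ and $\bar z_\alpha(t)=\int_0^tR_\alpha$. Set $L=1+\sum_\alpha\bar z_\alpha(T)$ and
\[
T_*=T\wedge\inf\Big\{t:\sum_\alpha z_\alpha(t)>L\Big\}.
\]
For $t\le T_*$ all the $M_i(t)$ are bounded by a constant, so theorem~\ref{thm:main} applies. It has three consequences on $[0,T_*]$.

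First, the mean number of neurons that fire twice is at most $\eta_\eps\sum_\alpha N_\alpha r_\alpha=o(n)$. Each fires at most $1+T/\delta$ times, so spikes other than first spikes contribute $o(1)$ to $z_\alpha$ in $L^1$.

Second, the number of first spikes in population $\alpha$, minus its compensator, is a martingale of variance $O(n)$. By Doob's inequality its supremum is $o(n)$ in probability.

Third, at most $Ln$ neurons have fired strictly before any time $t\le T_*$, and $n=o(N_\alpha)$ because $r_\alpha\to0$. The intensity of first spikes in population $\alpha$ is thus $(1+o(1))N_\alpha\tilde\lambda_i(t)$, where $i$ is any member of the population.

Integration by parts gives $\int_{(0,t)}K_{\alpha\gamma}(t-s)\,dz_\gamma(s)=K'_{\alpha\gamma}*z_\gamma(t)$. Altogether,
\[
\sup_{t\le T_*}\Big|z_\alpha(t)-\int_0^t\Lambda_\alpha\exp\Big(k_\alpha*I_\alpha+\sum_\gamma\bar J_{\alpha\gamma}K'_{\alpha\gamma}*z_\gamma\Big)ds\Big|\longrightarrow0
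\]
in probability. The function $\bar z$ satisfies this relation exactly. The exponents are bounded on $[0,T_*]$, so Gronwall's lemma gives $\sup_{t\le T_*}|z-\bar z|\to0$ in probability. If $T_*<T$ then $\sum_\alpha z_\alpha(T_*)\ge L$, an event whose probability therefore tends to zero.

\medskip

\emph{Part (b).} For one population, we replace the Palm law by the law $\Pb^S$ that has density $S(V_0)/\bar S$ with respect to the stationary one. We first check that
\begin{equation}\label{eq:PS}
\sup_{[-T,0]}|X-\varphi|\to0\ \text{ in }\Pb^S\text{-probability},\qquad\E^Se^{q\Delta}\to1\ \text{ for all }q>0 .
\end{equation}
Lemma~\ref{lem:ld}(c) and stationarity give $\bar S\ge\frac12T_{\max}\Pb(V_0>\theta)\ge e^{-(U+o(1))/\eps}$. A path of action at most $U$ with $V_0\ge\theta$ is a translate of $\varphi$, hence $\varphi$ itself by lemma~\ref{lem:action}(b). By compactness of the sublevel sets, for each $\eta>0$ there is $\eta'>0$ such that the infimum of $\Act$ over the closed set
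\[
\mathcal C=\Big\{V_0\ge\theta-\eta',\ \sup_{[-T,0]}|X-\varphi|\ge\eta\Big\}
\]
exceeds $U$. Since $\eps s_\eps\to\infty$,
\[
\Pb^S\Big(\sup_{[-T,0]}|X-\varphi|\ge\eta\Big)\le\frac{T_{\max}}{\bar S}\Big(\Pb(X\in\mathcal C)+e^{-s_\eps\eta'}\Big)\longrightarrow0 .
\]
The second claim in \eqref{eq:PS} follows from \eqref{eq:tail}, as in lemma~\ref{lem:palm}.

Put $Y_\gamma(t)=\E[y^\gamma_t]/\bar S_\gamma$, a $C^1$ function. The process $X^\alpha$ is a single neuron with the deterministic input
\[
h^\alpha=\Big(I_\alpha+\sum_\gamma\bar J_{\alpha\gamma}E_{\alpha\gamma}Y_\gamma,\ \sum_\gamma\bar J_{\alpha\gamma}Y_\gamma\Big).
\]
Let $\bar Y_\gamma=\psi_\gamma*R_\gamma$, and let $T_*\le T$ be the largest time such that $\|Y\|_{T_*}\le\|\bar Y\|_T+1$. Girsanov's theorem, \eqref{eq:theta} and \eqref{eq:PS} give, uniformly for $t\le T_*$,
\begin{equation}\label{eq:release}
\E[S_\alpha(V^\alpha_t)]/\bar S_\alpha=\E^S\big[e^{\Theta_t(h^\alpha,X)}\big]=e^{L_t(h^\alpha)}+o(1).
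\end{equation}

The process $X^\alpha$ is independent of $W^{\alpha,y}$, so $\E[y^\alpha_t\mid X^\alpha]\le a_r^\alpha\int_0^tS_\alpha(V^\alpha_s)\,ds$. Therefore
\[
0\le\E[S_\alpha(V^\alpha_t)y^\alpha_t]/\bar S_\alpha\le a_r^\alpha\,\E^S\Big[e^{C(1+\Delta)}\int_{-T}^0S_\alpha(V_s)\,ds\Big].
\]
The last integral is bounded. It tends to zero in $\Pb^S$-probability, because $\varphi$ is strictly below the threshold at negative times. By \eqref{eq:PS} the right-hand side tends to zero. Taking expectations in \eqref{eq:mkv}, we obtain, uniformly on $[0,T_*]$,
\[
\dot Y_\alpha=-a_d^\alpha Y_\alpha+a_r^\alpha e^{L_t(h^\alpha)}+o(1),\qquad Y_\alpha(0)=0 .
\]
By \eqref{eq:filters} and \eqref{eq:rate}, $e^{L_t(h^\alpha)}$ equals $R_\alpha(t)$ when $Y$ is replaced by $\bar Y$. So $\bar Y$ solves the same equation without the error term. Gronwall's lemma shows that $Y-\bar Y$ and its derivative tend to zero uniformly on $[0,T_*]$. Hence $T_*=T$ for small $\eps$, and \eqref{eq:release} gives the result. \qed

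\end{document}
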